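\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multiple and Single Burst Correction Codes that Attain the Reiger Bound for Long Bursts over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Reiger bound states that a block code correcting $M$ bursts of length $u$ needs at least $2Mu$ check symbols. It is proved here that for long bursts this bound is the exact minimum, for every $M$ and over every alphabet, including the binary one. The bursts may start at any position but may not wrap around the end of the codeword. For every $M$ there is a constant $\gamma>0$ such that a code with exactly $2Mu$ check symbols is constructed at every length $n$ with $2Mu\le n\le\gamma u\log_2u$. The bound is therefore attained at code rates arbitrarily close to one. A single integer parity-check matrix serves all alphabets. For single burst correction, a simpler construction gives $u=3^s$ and $n=(s+3)u$ for every $s\ge0$.
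\end{abstract}

\begin{IEEEkeywords}
Multiple burst correction, single burst correction, phased-bursts, Reiger bound, code rate bounds, interleaving.
\end{IEEEkeywords}

\section{Introduction}

Fades on a radio link and defects in a recording medium corrupt long runs of consecutive symbols. The number of check symbols needed to correct such bursts has been studied since \cite{fire}, \cite{reiger} and \cite{camp}. Fong \cite{fong} bounded the code rate of multiple phased-burst correction (MPBC) and single burst correction (SBC) codes by counting coset leaders, with particular attention to bursts that fill a large part of a block. For one short burst in a very long codeword, a bound of this kind, the Abramson bound, is known to be attained \cite{amot}. For long bursts the Reiger bound \cite{reiger} is the stronger one. It requires $2Mu$ check symbols for $M$ bursts of length $u$.

Reed--Solomon codes attain the Reiger bound when the alphabet is large. Binary codes are known to come close to it \cite{burton}, \cite[Sec.~2.9]{blaum}. For example, Reed--Solomon codes with $s$-bit symbols, interleaved to depth $I$, correct $M$ bursts of length $u=(I-1)s+1$ with $2M(u+s-1)$ check bits. The excess arises because a burst can begin in the middle of a symbol, and it grows with the code rate because $s$ must be about $\log_2(n/u)$. Binary SBC codes with no excess have mainly been found by computer search \cite{kasami}, \cite{lin}, \cite{villalba}. Examples are a $(27,17)$ code for $u=5$ and a $(34,22)$ code for $u=6$. Interleaving such a code lengthens the bursts but does not raise the rate. For a single burst of \emph{erasures}, including the end-around case, Hollmann and Tolhuizen \cite{ht} constructed codes with no excess for all parameters over every finite field. To the author's knowledge, no binary family that attains the Reiger bound with rate tending to one was known, even for $M=1$.

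This paper constructs such a family for every $M$. The result determines the largest code, linear or not, over any alphabet, whenever $2Mu\le n\le\gamma u\log_2u$ with $\gamma$ depending only on $M$. For large $n$ this covers all bursts that occupy at least a fixed fraction of the codeword. No alignment or spacing of the bursts is assumed, but end-around bursts are not treated. The construction combines ordinary interleaving with one new operation, a coupling between the interleaved copies that repairs new burst patterns and leaves the earlier ones correctable.

\section{Preliminaries}

This section restates burst correction as a condition on an integer matrix, and then describes the form of interleaving that is used.

The alphabet is an abelian group $\mathcal A$ of order $q\ge2$, and the positions of a codeword are $0,\dots,n-1$. A \emph{window} is a set of $u$ consecutive positions, with no wrap-around. A \emph{burst} of errors or erasures affects only symbols within one window. The \emph{redundancy} of a code $\mathcal C\subseteq\mathcal A^n$ is $n-\log_q|\mathcal C|$, and its code rate is $r_c=\frac1n\log_q|\mathcal C|$.

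Suppose that $\mathcal C$ corrects $M$ error bursts together with $L$ erasure bursts. Put $K=2M+L$ and let $n\ge Ku$. Then the Reiger bound is
\begin{equation}\label{eq:reiger}
|\mathcal C|\le q^{\,n-Ku}.
\end{equation}
Indeed, a larger code has two codewords that differ only within the first $Ku$ positions. Divide these positions into $K$ windows. Erasing $L$ of them, changing $M$ others in the first codeword, and changing the remaining $M$ in the second makes the two received words equal.

\begin{dfn}
A \emph{pattern} is a union of $K$ disjoint windows. An integer $Ku\times n$ matrix $H$ \emph{resolves} a pattern $S$ if the columns indexed by $S$ generate $\mathbb Z^{Ku}$, or equivalently have determinant $\pm1$. The matrix is \emph{$(K,u)$-optimal} of length $n$ if $n\ge Ku$ and it resolves every pattern.
\end{dfn}

All spans in this paper are taken over $\mathbb Z$.

\begin{lem}\label{lem:code}
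If $H$ is $(K,u)$-optimal and $K=2M+L$, then $\mathcal C=\{\mathbf c\in\mathcal A^n:H\mathbf c=\mathbf 0\}$ corrects $M$ error bursts together with $L$ erasure bursts, and it meets (\ref{eq:reiger}) with equality.
\end{lem}

\begin{IEEEproof}
The first $Ku$ columns have an integer inverse, so $|\mathcal C|=q^{n-Ku}$. Likewise, no non-zero codeword is supported on a pattern. The difference of two confusable codewords is supported on $K$ windows that may overlap, so it remains to cover such a support by a pattern.

Repeatedly start a window at the leftmost uncovered position of the support, for the moment allowing it to pass position $n-1$. At most $K$ disjoint windows are used. Append further windows on the right until there are $K$, with starts $\sigma_1<\dots<\sigma_K$. Now replace $\sigma_j$ by $\min\{\sigma_j,\,n-(K-j+1)u\}$. The windows that move become contiguous and end at position $n-1$, so the support stays covered.
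\end{IEEEproof}

Now let the columns of $H$ be divided into consecutive \emph{cells} of length $B$, where $B$ divides $u$ and $n$. Position $iB+\omega$, with $0\le\omega<B$, is written $(i,\omega)$. It has cell $i$ and \emph{offset} $\omega$, and its column is $h(i,\omega)$.

The \emph{$w$-fold interleave} $\tilde H$ of $H$ has $w$ blocks of $Ku$ rows, cells of length $wB$ and windows of length $wu$. For $0\le x<w$, the position in cell $i$ with offset $xB+\omega$ is written $(i,x,\omega)$ and belongs to \emph{copy} $x$. Its column $\tilde h(i,x,\omega)$ equals $h(i,\omega)$ in row block $x$ and is zero elsewhere. A window of $\tilde H$ meets every copy in exactly $u$ consecutive positions of that copy. Hence a pattern $S$ of $\tilde H$ restricts to a pattern
\[
S^x=\{(i,\omega):(i,x,\omega)\in S\}
\]
of $H$ in each copy.

\begin{lem}\label{lem:acyclic}
Suppose that $H$ resolves every $S^x$. Alter the columns of $\tilde H$ arbitrarily outside their own row blocks. Draw an arc $x\to x'$, for $x\ne x'$, if some column of copy $x$ that belongs to $S$ is non-zero in row block $x'$. If there is no directed cycle, then the altered matrix resolves $S$.
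\end{lem}

\begin{IEEEproof}
Order the copies so that every arc points forward. The columns indexed by $S$ then form a block triangular matrix whose diagonal blocks are square and have determinant $\pm1$.
\end{IEEEproof}

\section{Multiple burst correction codes}

In this section optimal matrices are constructed, and the Reiger bound is then shown to be the exact limit on the code rate for long bursts.

Interleaving alone keeps the ratio $n/u$ fixed. The following theorem raises this ratio by a fixed amount while multiplying $u$ by a fixed factor. Neither quantity depends on the given matrix, so the step can be repeated indefinitely.

\begin{thm}\label{thm:step}
Let $K\ge2$, let $p\ge K(K+1)$ be an integer and put $a=p^2$. If there is a $(K,aB)$-optimal matrix of length $NB$, then there is a $(K,aB^*)$-optimal matrix of length $(N+1)B^*$, where $B^*=p^{2K}B$.
\end{thm}

\begin{IEEEproof}
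See Appendix \ref{app:step}.
\end{IEEEproof}

The idea of the proof is as follows. A new cell $N$ is appended. A window that reaches this cell should act as though it had been shifted back out of it. That shift may push the preceding window, and so on. If $m$ windows are pushed, then each column of cell $N$ has to take the place of the corresponding column of cell $N-ma$. This happens if the corresponding columns of the cells $N,N-a,\dots,N-ma$ sum to a combination of columns in the interior of those windows.

Such a relation is built one term at a time. Simply adding cell $N-ma$ to the relation could spoil patterns that are already resolved. Instead, the matrix is interleaved, and the new term is routed through a chain of columns in other copies. The chain visits all $m$ windows near their right ends. A pattern that was already resolved either breaks the chains or contains the whole of cell $N-ma$, and in both cases Lemma \ref{lem:acyclic} applies.

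Repeating the step for two coprime values of $p$ gives all large burst lengths. For $K\ge2$ put
\begin{equation}\label{eq:gamma}
\gamma_K=\frac{1}{4K\kappa^2\log_2\kappa},\qquad \kappa=K^2+K+1 .
\end{equation}

\begin{thm}\label{thm:matrix}
Let $K\ge2$. A $(K,u)$-optimal matrix of length $n$ exists for all positive integers $u$ and $n$ with
\begin{equation}\label{eq:range}
Ku\le n\le\gamma_K\,u\log_2u .
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:matrix}.
\end{IEEEproof}

Theorem \ref{thm:matrix}, Lemma \ref{lem:code} and (\ref{eq:reiger}) together give the main result.

\begin{thm}\label{thm:main}
Let $K=2M+L\ge2$ and let $u$ and $n$ satisfy (\ref{eq:range}). Over every alphabet of size $q\ge2$, the largest code of length $n$ that corrects $M$ error bursts together with $L$ erasure bursts, each of length at most $u$ and none end-around, has exactly $q^{n-Ku}$ codewords. If $q$ is a prime power, this size is attained by a linear code over $GF(q)$.
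\end{thm}

With $L=0$, the largest achievable code rate is thus
\begin{equation}\label{eq:rate}
r_c=1-\frac{2Mu}{n}.
\end{equation}
For fixed $M$ and $\beta>0$, this holds for all sufficiently large $n$ and every $u$ with $\beta n\le u\le n/(2M)$. In particular, every rational number between $0$ and $1$ is the rate of a binary $M$-burst correcting code that attains the Reiger bound. The contrast with $u=1$ is sharp. There, attaining (\ref{eq:reiger}) means being maximum distance separable, and a binary linear code of redundancy $K\ge2$ has that property only if $n\le K+1$.

The construction involves no search. For fixed $K$ and $q$, the matrix can be written down modulo $q$ in time polynomial in $n$. Decoding also takes polynomial time, by solving one linear system for each of the at most $n^M$ placements of the error bursts. The constant $\gamma_K$ is very small, however, and the general construction is not proposed for practical lengths.

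The MPBC model is a special case. Here $n=tv$, the codeword consists of $t$ subblocks of length $v\ge u$, and at most $M$ subblocks each contain one burst.

\begin{corollary}\label{cor:mpbc}
Suppose that $t\ge2M$, or that $t\ge M$ and $v\ge2u$. If $tv\le\gamma_{2M}\,u\log_2u$, then the largest rate of an MPBC code for bursts that are not end-around is exactly $1-2Mu/(tv)$.
\end{corollary}

\begin{IEEEproof}
Under either hypothesis there are two disjoint admissible sets of $M$ windows, so the argument for (\ref{eq:reiger}) applies. The code of Theorem \ref{thm:main} attains the resulting bound.
\end{IEEEproof}

For comparison, there are at most $(n2^u)^M$ binary error patterns with $M$ bursts. A count of coset leaders, such as the one in \cite{fong}, therefore cannot require more than $M(u+\log_2n)$ check bits. In the range of Corollary \ref{cor:mpbc} this is asymptotically half of the true value.

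\section{Single burst correction codes}

For $M=1$ only two windows are involved, and a whole window can be appended at the cost of a threefold interleave. Write a $(2,u)$-optimal matrix of length $Cu$ as
\[
H=[\,H_1\ \cdots\ H_{C-2}\ \ P\ \ Q\,],
\]
where each block has $u$ columns. Put $H_i'=\mathrm{diag}(H_i,H_i,H_i)$ and
\begin{gather*}
P'=\begin{bmatrix}P&P&0\\0&P&P\\0&0&P\end{bmatrix},\qquad
Q'=\begin{bmatrix}Q&P&0\\0&Q&0\\0&0&Q\end{bmatrix},\\
R'=\begin{bmatrix}Q&0&0\\0&Q&P\\P&0&Q\end{bmatrix}.
\end{gather*}

\begin{thm}\label{thm:sbc}
The matrix $[\,H_1'\ \cdots\ H_{C-2}'\ \ P'\ \ Q'\ \ R'\,]$ is $(2,3u)$-optimal of length $(C+1)3u$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:sbc}.
\end{IEEEproof}

The matrix $\left[\begin{smallmatrix}1&1&0\\1&0&1\end{smallmatrix}\right]$ is $(2,1)$-optimal. One application of Theorem \ref{thm:sbc} turns it into
\[
\setlength{\arraycolsep}{3.5pt}
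\left[\begin{array}{ccc|ccc|ccc|ccc}
1&0&0&1&1&0&0&1&0&0&0&0\\
1&0&0&0&0&0&1&0&0&1&0&0\\
0&1&0&0&1&1&0&0&0&0&0&1\\
0&1&0&0&0&0&0&1&0&0&1&0\\
0&0&1&0&0&1&0&0&0&1&0&0\\
0&0&1&0&0&0&0&0&1&0&0&1
\end{array}\right],
\]
which defines a $(12,6)$ code correcting a burst of length $3$. Applying the theorem $s$ times gives the following.

\begin{corollary}
For every $s\ge0$ and every alphabet, there is a code of length $(s+3)3^s$ and redundancy $2\cdot3^s$ that corrects one burst, not end-around, of length at most $3^s$. It attains the Reiger bound with $r_c=(s+1)/(s+3)$.
\end{corollary}

For instance, there are a binary $(567,405)$ code for $u=81$ and a binary $(1944,1458)$ code for $u=243$.

Some upper limit on $n$ is unavoidable. There are $2^{u-1}(n-u+2)$ binary bursts of length at most $u$, counting the zero word. The Abramson argument then shows that a binary SBC code of redundancy $2u$ has
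\begin{equation}\label{eq:abramson}
n\le2^{u+1}+u-2 .
\end{equation}

\section{Conclusion}

The minimum redundancy for correcting $M$ bursts of length $u$, none of them end-around, has been shown to be exactly $2Mu$ over every alphabet when $2Mu\le n\le\gamma_{2M}\,u\log_2u$. In this range a binary code loses nothing against a code over an arbitrarily large alphabet. Two questions are left open. The first is whether the same holds for the end-around bursts of \cite{fong}. The second is the largest length of a binary SBC code of redundancy $2u$, which lies between order $u\log u$ and the limit (\ref{eq:abramson}).

\appendices

\section{Proof of Theorem \ref{thm:step}}\label{app:step}

Append a cell of $B$ zero columns to the given matrix. From now on every matrix has the cells $0,\dots,N$, and a window is as long as $a$ cells. Only the cell length changes. Note that $N\ge Ka$.

\subsection{The induction}

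For $1\le m\le K+1$ let
\[
J_m=\{N-ja:0\le j<m\}.
\]
A pattern is \emph{$m$-free} if there is no offset $\omega$ for which it contains all the positions $(i,\omega)$ with $i\in J_m$.

For $1\le m\le K$, $0\le j<m$ and $0\le y<p$, define
\[
\rho_m(j,y)=N-ja-d,\quad d=\big((m-1)K+j\big)p+y+1 .
\]
This cell is called a \emph{relay} of \emph{stage} $m$ and \emph{type} $j$. Different triples $(m,j,y)$ give different values of $d$, and $1\le d\le K^2p<a$. The relays therefore have the following properties.
\begin{enumerate}
\item[R1)] All relays are distinct, and none belongs to $J_{K+1}$.
\item[R2)] The relays of stage at most $m$ lie strictly between the cells $N-ma$ and $N$.
\item[R3)] If $j<j'$, then $\rho_m(j,y)-\rho_m(j',y')\ge a+1$. So no window meets relays of the same stage and different types.
\end{enumerate}

A matrix has \emph{property} $\mathcal P_m$ if
\begin{enumerate}
\item[a)] it resolves every $m$-free pattern, and
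\item[b)] for every offset $\omega$, the sum $\sum_{i\in J_m}h(i,\omega)$ lies in the span of the columns in the relays of stage less than $m$.
\end{enumerate}
The matrix with the zero cell appended has $\mathcal P_1$, since a $1$-free pattern misses cell $N$. A matrix with $\mathcal P_{K+1}$ is optimal. This is because the $K+1$ positions $(i,\omega)$ with $i\in J_{K+1}$ cannot be covered by $K$ windows, so every pattern is $(K+1)$-free.

It therefore suffices to prove the following for $1\le m\le K$: if $H$ has $\mathcal P_m$ with cell length $B$, then some $H'$ has $\mathcal P_{m+1}$ with cell length $B'=p^2B$. Put $u'=aB'$ and $T=N-ma$, so that $J_{m+1}=J_m\cup\{T\}$.

One fact about packing windows will be used twice.

\begin{lem}\label{lem:pack}
Let the cell length be $B'$. Suppose that $m$ disjoint windows lie strictly to the right of position $(T,0)$. Then together they contain $(i,0)$ for every $i\in J_m$, and they contain every cell between $T$ and $N$ that is not in $J_{m+1}$. No further window disjoint from them lies to the right of $(T,0)$.
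\end{lem}

\begin{IEEEproof}
There are $mu'+B'-1<(m+1)u'$ positions to the right of $(T,0)$, which gives the last claim. Number the windows $j=0,\dots,m-1$ from the right. Window $j$ must leave room for $j$ windows on its right and $m-1-j$ on its left. So it starts at $(N-(j+1)a)B'+\xi_j$ with $1\le\xi_j\le B'$. It therefore contains $(N-ja,0)$ and every cell strictly between $N-(j+1)a$ and $N-ja$.
\end{IEEEproof}

\subsection{The matrix $H'$}

Let $\tilde H$ be the $p^2$-fold interleave of $H$. Write the copy $x=gp+y$ as $(g,y)$, with $0\le g,y<p$, and call $g$ its \emph{layer}. Put $g^+=(g+1)\bmod p$. A \emph{piece} $z=(i,x)$ consists of the $B$ positions of copy $x$ in cell $i$, and its columns are written $\tilde h(z,\omega)$.

To each copy $(g,y)$ attach a \emph{chain} of $p+2$ pieces:
\begin{align*}
z_0&=\big(N-(g\bmod m)a,\ (g,y)\big),\\
z_{s+1}&=\big(\rho_m((g+s)\bmod m,\,y),\ (g^+,s)\big),\quad 0\le s<p,\\
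z_{p+1}&=\big(T,\ (g,y)\big).
\end{align*}
No piece occurs twice, whether in one chain or in two. Indeed, first, middle and last pieces lie in different cells by R1. A first or last piece determines its chain through its copy. A middle piece determines $g$ and $s$ through its copy, and $y$ through its cell.

For every chain and every $0\le\omega<B$, set
\begin{equation}\label{eq:couple}
h'(z_s,\omega)=\tilde h(z_s,\omega)-\tilde h(z_{s+1},\omega),\qquad 0\le s\le p .
\end{equation}
All other columns of $H'$ equal those of $\tilde H$. In particular, cell $T$ and the relays of stage less than $m$ are unchanged.

\subsection{Part b) of $\mathcal P_{m+1}$}

Consider the chain attached to copy $x$. Summing (\ref{eq:couple}) gives
\[
\sum_{s=0}^{p+1}h'(z_s,\omega)=\tilde h(z_0,\omega).
\]
Among the pieces $(i,x)$ with $i\in J_m$, only $z_0$ has been changed. Since $z_{p+1}=(T,x)$, it follows that
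\[
\sum_{i\in J_{m+1}}h'(i,x,\omega)=\sum_{i\in J_m}\tilde h(i,x,\omega)-\sum_{s=1}^{p}h'(z_s,\omega).
\]
By part b) of $\mathcal P_m$, the first sum on the right lies in the span of the relays of stage less than $m$, which are unchanged. The second sum consists of columns in relays of stage $m$. This proves b).

\subsection{Patterns that are $m$-free}

Let $S$ be an $m$-free pattern of $H'$. Every $S^x$ is then $m$-free, and so it is resolved by $H$. Consecutive pieces of a chain lie in different copies, so (\ref{eq:couple}) is an alteration of the kind allowed in Lemma \ref{lem:acyclic}. The chain attached to $(g,y)$ can contribute three kinds of arcs:
\begin{itemize}
\item the \emph{entry} arc $(g,y)\to(g^+,0)$, only if $S$ meets $z_0$;
\item an \emph{inner} arc $(g^+,s)\to(g^+,s+1)$ for $0\le s\le p-2$, only if $S$ meets a relay of stage $m$ and type $(g+s)\bmod m$;
\item the \emph{return} arc $(g^+,p-1)\to(g,y)$, only if $S$ meets a relay of stage $m$ and type $(g+p-1)\bmod m$.
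\end{itemize}
Inner arcs stay within a layer and form no cycle by themselves. Entry arcs raise the layer by one modulo $p$, and return arcs lower it by one.

It is shown first that \emph{some layer $g_0$ has no outgoing entry arc}. For an offset $o$ with $0\le o<B'$, consider the set of cells $\{i:(i,o)\in S\}$. The window length is a multiple of $B'$. Hence this set can differ from the one for $o-1$ only if one of the $K$ windows starts at offset $o$.

Divide the first $(K+1)m\le p$ layers into $K+1$ groups of $m$ consecutive layers. Each group occupies an interval of offsets, and one of these intervals contains no starting offset. On that interval the set of cells is constant. Because $S$ is $m$-free, the set omits $N-ja$ for some $0\le j<m$. The group contains a layer $g_0\equiv j\pmod m$, and $S$ misses the first piece of every chain attached to a copy in that layer. This proves the claim.

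\emph{Case 1: for some type $j$, the pattern $S$ meets no relay of stage $m$ and type $j$.} For every $g$ there is an $s\le m-1\le p-2$ with $g+s\equiv j\pmod m$. So in no layer do the inner arcs lead from the first copy to the last. Consequently, in a directed cycle, the next arc after an entry arc that is not inner must again be an entry arc. The arcs of the cycle that are not inner are thus all entry arcs or all return arcs, and the cycle must leave every layer by an arc of that kind. Entry arcs are ruled out by the layer $g_0$. Return arcs are ruled out by any layer $g^+$ with $g+p-1\equiv j\pmod m$. There is no cycle, and Lemma \ref{lem:acyclic} shows that $H'$ resolves $S$.

\emph{Case 2: $S$ meets relays of stage $m$ of all $m$ types.} Choose for each type $j$ a window $W_j$ of $S$ that meets such a relay. By R3 these windows are distinct, and $W_{m-1}$ is the leftmost. If $W_{m-1}$ started to the right of $(T,0)$, then by Lemma \ref{lem:pack} the pattern would not be $m$-free. So $W_{m-1}$ starts at or before $(T,0)$. By R2 it reaches beyond cell $T$. Hence $S$ contains all of cell $T$.

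For each column $h'(z_p,\omega)$ that belongs to $S$, add to it the column $h'(z_{p+1},\omega)=\tilde h(z_{p+1},\omega)$, which also belongs to $S$. These operations preserve the determinant and remove all return arcs. A remaining cycle would have to leave every layer by an entry arc, which is impossible at $g_0$. By Lemma \ref{lem:acyclic}, $H'$ resolves $S$.

\subsection{The remaining patterns}

Let $S$ be $(m+1)$-free but not $m$-free. For some offset $o$ it contains $(i,o)$ for all $i\in J_m$. These positions are spaced $u'$ apart, so they lie in $m$ distinct windows. The leftmost of these windows contains $(T+a,o)$, and so it starts to the right of $(T,0)$.

Lemma \ref{lem:pack} now applies. With R2, it shows that $S$ contains every relay of stage at most $m$. It also shows that $S$ contains $(i,0)$ for all $i\in J_m$. Since $S$ is $(m+1)$-free, it does not contain $(T,0)$. By the last claim of the lemma, the other $K-m$ windows lie entirely to the left of cell $T$.

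A window contains exactly one position from each residue class modulo $u'$. Thus, for every offset $o$, the pattern contains exactly $m$ of the $m+1$ positions $(i,o)$ with $i\in J_{m+1}$. By part b) of $\mathcal P_{m+1}$, the column at the missing position lies in the span of the columns of $S$. This span therefore contains every column of the cells $T,\dots,N$.

Let $S^*$ consist of the other $K-m$ windows together with the cells $T,\dots,N-1$. It is a pattern that misses cell $N$, so it is $m$-free and is resolved by $H'$. All of its columns lie in the span of the columns of $S$. Hence $H'$ resolves $S$. This proves part a) of $\mathcal P_{m+1}$, and with it the theorem. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

Let $C=\lceil n/u\rceil\ge K$, let $p\in\{\kappa-1,\kappa\}$ and put $a=p^2$. The identity matrix of order $Ka$ is $(K,a)$-optimal, with $N=Ka$ and $B=1$. Applying Theorem \ref{thm:step} a total of $(C-K)a$ times gives a $(K,u_p)$-optimal matrix of length $Cu_p$, where
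\[
u_p=p^{\,2+2Kp^2(C-K)}\le\kappa^{\,2K\kappa^2(C-1)}\le\kappa^{\,2K\kappa^2n/u}.
\]
By (\ref{eq:gamma}) and (\ref{eq:range}), $u\ge u_{\kappa-1}u_\kappa$. These two numbers are coprime, so $u$ is a non-negative integer combination of them.

It remains to show that burst lengths can be added. Take a $(K,b_1)$-optimal matrix of length $Cb_1$ and a $(K,b_2)$-optimal matrix of length $Cb_2$. Place them in disjoint sets of rows, and list alternately $b_1$ columns of the first and $b_2$ columns of the second. A window of length $b_1+b_2$ consists of one window of each matrix, so the result is $(K,b_1+b_2)$-optimal of length $C(b_1+b_2)$. Repeating this gives a $(K,u)$-optimal matrix of length $Cu$. Its first $n$ columns form the required matrix. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:sbc}}\label{app:sbc}

The new matrix is an alteration of the threefold interleave of $[\,H\ \ Q\,]$, with cells of length $u$ and copies $0,1,2$. Let $S$ be a pattern. If $S$ misses $R'$, then each $S^x$ is a pattern of $H$. The only possible arcs are $1\to0$ and $2\to1$, so Lemma \ref{lem:acyclic} applies.

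Otherwise the second window consists of the last $3u-\eta$ columns of $Q'$ and the first $\eta$ columns of $R'$, for some $1\le\eta\le3u$.

\emph{Case 1: the first window misses $Q'$.} In each copy, the second window contains every column of $Q$ exactly once in the diagonal block. Up to the order of the columns, each diagonal block is therefore given by a pattern of $H$. The first window meets $P'$ in an initial segment, possibly empty. Column subtractions within that segment remove its off-diagonal blocks. The remaining possible arcs are $0\to2$, the arc $1\to0$ if $\eta<2u$, and the arc $2\to1$ if $\eta>2u$. The last two never occur together, so there is no cycle and $S$ is resolved.

\emph{Case 2: the first window meets $Q'$.} It consists of the last $3u-\xi$ columns of $P'$ and the first $\xi$ columns of $Q'$, where $1\le\xi\le\eta$. Fix $0\le\omega<u$, and let $\mathbf p_x$ be column $\omega$ of $P$ placed in row block $x$. For $x=0,1,2$, column $xu+\omega$ of $R'-Q'$ is, respectively,
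\[
\mathbf p_2,\qquad-\mathbf p_0,\qquad\mathbf p_1,
\]
and column $xu+\omega$ of $P'$ is, respectively,
\[
\mathbf p_0,\qquad\mathbf p_0+\mathbf p_1,\qquad\mathbf p_1+\mathbf p_2 .
\]
Let $j$ be the number of $x$ with $xu+\omega<\xi$. The span of the columns of $S$ contains the first $j$ vectors of the first list and the last $3-j$ vectors of the second. For each $j=0,1,2,3$, these three vectors generate $\mathbf p_0$, $\mathbf p_1$ and $\mathbf p_2$.

The span thus contains every column of $\mathrm{diag}(P,P,P)$. Subtracting these from the second window shows that it also contains every column of $\mathrm{diag}(Q,Q,Q)$. Since $[\,P\ \ Q\,]$ has determinant $\pm1$, the pattern $S$ is resolved. $\hfill\blacksquare$

\end{document}
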